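# Scan Order in Bellman–Ford: A Schedule That Beats Round Robin and a Bound on All Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bellman–Ford algorithm computes shortest paths by relaxing one edge at a time. In its non-adaptive form, the order of the relaxations is chosen before the weights are seen. The best known randomized order, due to Bannister and Eppstein, makes $(1/3+o(1))mn$ relaxations on a graph with $n$ vertices and $m$ edges. The best known lower bound on the leading constant is $1/12$, and it has been open whether $1/3$ is optimal. We show that it is not. Although $1/3$ is exactly the right constant for round-robin orders, relaxing different edges at different frequencies achieves $0.3308\ldots$ on every graph. We also raise the lower bound to $2/7=0.2857\ldots$, which reduces the gap from a factor of $4$ to less than $1.16$. For the lower bound, we add the position in the scan to the state and analyze the flow of the resulting Markov chain.

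## 1 Introduction

The Bellman–Ford algorithm [4] finds the distances from a source in a directed graph whose weights may be negative, provided that no cycle is negative. It keeps a label at each vertex and improves the labels by a local update called a *relaxation* (Algorithm 1).

> **Algorithm 1: Non-adaptive Bellman–Ford**
>
> **Input:** graph $G$, source $s$, weights $\ell$, and edges $e_1,\dots,e_N$
>
> 1. Set $d[s]=0$, and set $d[v]=\infty$ for $v\ne s$.
> 2. For $t=1,\dots,N$, with $e_t=(u,v)$, set $d[v]\leftarrow\min\{d[v],\,d[u]+\ell(u,v)\}$.

We call $e_1,\dots,e_N$ the *schedule*. It may depend on $G$, on $s$ and on random bits, but not on the weights. How short can it be?

The classical schedules are *round robin*: they repeat one permutation of the edges. Any permutation works within $mn$ relaxations, and Yen [14] found one that halves this number. Hu and Kozma [10] proved that no deterministic schedule improves on Yen's constant. Bannister and Eppstein [3] randomized Yen's permutation and obtained correct distances, with high probability, after $(1/3+o(1))mn$ relaxations.

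The randomized case has remained open. Eppstein [6] proved a lower bound of $(1/12-o(1))n^3$ on the complete graph and asked whether the gap could be tightened. He also noted that he knew of no way to benefit from schedules that are not round robin. Hu and Kozma [10, Section 4] list the same gap as unresolved.

We approach this problem through the work of He, De Sa, Mitliagkas and Ré [9] on scan order in Gibbs sampling. In their *sequence of dependencies* model, a sampler advances only when it updates the next variable of a fixed chain. A shortest path is such a chain, with edges as the variables and with an order that is hidden from the scan. Our contributions are the following.

- In Section 3.1, we show that every randomized round-robin schedule needs $(1/3-o(1))n^3$ relaxations on the complete graph.
- In Section 3.2, we give a schedule with fewer than $0.3309\,mn$ relaxations on every graph with sufficiently many vertices. Hence the constant $1/3$ is not optimal, and leaving round robin strictly helps.
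- In Section 4, we show that every randomized schedule needs $(2/7-o(1))n^3$ relaxations on the complete graph. The proof uses a Markov chain resembling the augmented chain of [9].

## 2 Related Work

The closest results are those of [3, 6, 10], summarized in Table 1. We take the use of random vertex ranks from [3], and the hard instance, a random Hamiltonian path, from [6]. Eppstein's lower bound charges only every second edge of that path, and it in effect lets the schedule know which vertices have been used. Our proof accounts for the interaction of consecutive edges and withholds that knowledge.

Atalig et al. [2] extend the $\Omega(n^3)$ lower bound to algorithms that adapt through certain comparisons. Unrestricted adaptive algorithms are asymptotically faster than Bellman–Ford [7, 8]. Our results concern only the model of Algorithm 1.

He et al. [9] turn a systematic scan into a Markov chain by pairing the state with the index of the next update, and they bound its conductance by comparing flows. Our chain has a similar form, but we track cumulative flow because our schedules need not be periodic.

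Three other ingredients are known from other settings. Choosing frequencies by a square-root rule is standard in broadcast scheduling and polling [1, 5]. Assigning an edge to its endpoint of lower rank is the winnowing rule [13] with windows of length two. The count of triangles in Section 3.1 is the usual lower bound for decycling sets of de Bruijn graphs; see [12].

## 3 Schedules in Which Frequency Matters

Graphs are directed, without loops or parallel edges. A schedule *contains* a walk $(x_0,\dots,x_k)$ if the pairs $(x_0,x_1),\dots,(x_{k-1},x_k)$ form a subsequence of it. A schedule *succeeds* if Algorithm 1 ends with all distances correct.

We use two standard observations [6, 10]. First, a schedule succeeds if it contains a shortest path from $s$ to every reachable vertex. Second, consider a *path weighting* of the complete graph, which gives weight $0$ to the edges of a Hamiltonian path from $s$ and weight $1$ to all other edges. A schedule succeeds on this weighting only if it contains that path.

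Lower bounds therefore follow by averaging. If every schedule in some class contains a uniformly random Hamiltonian path from $s$ with probability at most $p$, then every distribution over that class succeeds with probability at most $p$ on some path weighting.

**Table 1: Coefficient of $n^3$ on the complete graph**

| Schedules | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $1/2$ [10] | $1/2$ [14] |
| Randomized, previously | $1/12$ [6] | $1/3$ [3] |
| Randomized round robin | $1/3$ (Proposition 1) | $1/3$ [3] |
| Randomized | $2/7$ (Theorem 2) | $0.3308\ldots$ (Theorem 1) |

### 3.1 Round Robin

A round-robin schedule needs a new sweep whenever the next edge of the path comes earlier in its permutation than the current edge. No permutation can put all three consecutive pairs of a directed triangle in the right order. A random path therefore forces a new sweep at about one third of its vertices, or more.

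**Proposition 1.** *Fix $\varepsilon>0$. Every randomized round-robin schedule with at most $(1/3-\varepsilon)n^3$ relaxations on the complete graph succeeds with probability $e^{-\Omega(n)}$ on some path weighting.*

### 3.2 Multirate Scan

The next schedule has no sweeps. Each vertex runs on its own clock and relaxes the edges assigned to it.

**Owners.** Each vertex $v$ draws a uniform *rank* $r_v\in[0,1]$. The *owner* $o(e)$ of an edge is its endpoint of lower rank. A *visit* to $v$ relaxes the incoming edges that $v$ owns, and then the outgoing edges that it owns. If $v$ owns two edges of a path, a single visit crosses both.

**Clocks.** A vertex of rank $r$ is visited periodically, with frequency $f(r)$ and an independent uniform phase. When the progress along a path first depends on this vertex, the mean wait is $1/(2f(r))$.

**Cost.** An interior path vertex of rank $r$ owns a path edge unless both of its neighbors have lower rank, so it does so with probability $1-r^2$. The rank of the owner of a fixed edge has density $2(1-r)$. The coefficient of $mn$ is the time per path vertex multiplied by the rate of relaxations per edge:
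$$
\left(\int_0^1\frac{1-r^2}{2f(r)}\,dr\right)\left(\int_0^1 2(1-r)f(r)\,dr\right).
$$

**Equal Frequencies.** For $f\equiv1$, this product is $1/3$, as for round robin.

**Best Frequencies.** By the Cauchy–Schwarz inequality, the product is smallest for $f(r)=\sqrt{1+r}$. Vertices of high rank own few edges relative to how often they are needed, so they should be visited more often. The two factors then equal $\kappa/2$ and $2\kappa$, where
$$
\kappa=\int_0^1(1-r)\sqrt{1+r}\,dr=\frac{16\sqrt2-14}{15},\qquad \kappa^2=0.33081\ldots
$$

> **Algorithm 2: Multirate scan**, with $f(r)=\sqrt{1+r}$
>
> 1. Draw independent uniform ranks $r_v\in[0,1]$. Redraw all of them until $\sum_e f(r_{o(e)})\le 2\kappa m(1+n^{-1/2})$.
> 2. Draw independent uniform phases $U_v\in[0,1]$.
> 3. Give each vertex $v$ the visit times $(j+U_v)/f(r_v)$ for $j=0,1,2,\dots$.
> 4. In order of time, perform all visits up to time $T=\kappa n/2+\sqrt{18\,n\ln n}$.

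**Theorem 1.** *On any graph with $n\ge3$ vertices and $m$ edges, Algorithm 2 always makes at most*
$$
\kappa^2mn+O\!\left(m\sqrt{n\log n}\right)
$$
*relaxations. For every source and every weighting without a negative cycle, it succeeds with probability at least $1-n^{-2}$.*

Proposition 1 and Theorem 1 are proved in Appendix A.

## 4 Lower Bounds on Schedule Length via Flow

Theorem 1 shows that the argument of Section 3.1 cannot extend to all schedules. The following theorem limits how much any schedule can gain.

**Theorem 2.** *Fix $\varepsilon>0$. Every randomized schedule with at most $(2/7-\varepsilon)n^3$ relaxations on the complete graph succeeds with probability $\exp(-\Omega(n^{1/8}))$ on some path weighting.*

A general schedule has no rounds to count. It can also neglect some edges for a long time, so that the unknown path is likely to be waiting at one of them, and then relax those edges at a large profit. We need to compare this profit with the cost of arranging it.

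We first replace the Hamiltonian path by a sequence $X_0,X_1,\dots$ of independent uniform elements of $[n]$. The *pending pair* is the first pair $(X_k,X_{k+1})$ that the schedule has not yet matched. We augment this state with the position in the schedule. The resulting Markov chain lives on $[n]^2\times\{0,\dots,N\}$ and starts at a uniform pair at position $0$. From $((u,v),t-1)$, it moves as follows.

- If $e_t=(u,v)$, it *crosses* $(u,v)$ and moves to $((v,w),t)$ for a uniform $w\in[n]$.
- Otherwise, it moves to $((u,v),t)$.

A pending pair $(v,v)$ is never crossed. The total number of crossings is the largest $k$ for which the schedule contains $(X_0,\dots,X_k)$.

**Lemma 1.** *For any schedule of $N$ edges on $[n]$, the expected number of crossings is at most $7N/(2n^2)$.*

The proof follows the cumulative flow across each pair and measures how far it lags behind the total flow. A quadratic potential shows that the flow cannot pass mostly through pairs with large lag. This alone would give $4$ in place of $7/2$. A second potential, summed over directed triangles, shows that relaxations carrying much flow must on average have larger lag still. The two constraints together give $7/2$.

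A Hamiltonian path differs from the independent walk because it avoids the vertices that it has used. However, the unused vertices form a random set, and on such a set every short window of the schedule performs about as well as it does on all of $[n]$.

**Lemma 2.** *Fix $\delta\in(0,1/4)$. A schedule of at most $\frac27(1-4\delta)n^3$ edges on $[n]$ contains a uniformly random ordering $(Y_1,\dots,Y_n)$ of $[n]$ with probability $\exp(-\Omega(n^{1/8}))$. The implied constants depend only on $\delta$.*

Theorem 2 follows by applying Lemma 2 to the vertices other than the source. The proofs are in Appendix B.

## 5 Conclusion

Round robin is asymptotically optimal for deterministic non-adaptive Bellman–Ford on the complete graph, but it is not optimal once randomness is allowed. The saving that we obtain is below one percent, and no schedule can save more than one seventh. We have not determined the optimal constant, which lies between $2/7$ and $\kappa^2$, and we do not claim that either end is tight.

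## Appendix A: Proofs for Section 3

Both appendices use the following standard inequalities [11]. Each bounds the probability that a random variable exceeds its mean by $x>0$ or more.

- **(C1)** For a function of $k$ independent variables that changes by at most $a$ when one variable changes, the bound is $\exp(-2x^2/(ka^2))$.
- **(C2)** For a sum of $k$ martingale differences, each at most $a$ in absolute value, the bound is $\exp(-x^2/(2ka^2))$.
- **(C3)** Consider a function of a uniformly random sequence of $k$ distinct elements of a finite set. If applying any transposition of the set changes the function by at most $a$, the bound is $\exp(-x^2/(2ka^2))$.

Inequality (C3) is (C2) for the martingale that reveals the entries in order. Indeed, a transposition maps the conditional law given one value of the next entry to the conditional law given another.

### Proof of Proposition 1

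Fix a permutation of the edges, and let $(s,Y_1,\dots,Y_{n-1})$ be a uniformly random Hamiltonian path. Call a triple $(x,y,z)$ of distinct vertices a *descent* if $(y,z)$ precedes $(x,y)$ in the permutation. Let $\Delta$ count the descents among the $n-3$ triples $(Y_i,Y_{i+1},Y_{i+2})$.

The two edges of a descent cannot be matched in the same sweep. A schedule that contains the path therefore has more than $\Delta\, n(n-1)$ relaxations. For large $n$, the assumed length bound then forces $\Delta\le(1/3-\varepsilon/2)n$.

At least one of the three cyclic rotations of any triple is a descent, so $\mathbb E\Delta\ge(n-3)/3$. Exchanging two vertices changes $\Delta$ by at most $6$. By (C3) applied to $-\Delta$, the event $\Delta\le(1/3-\varepsilon/2)n$ has probability $e^{-\Omega(n)}$. Averaging over the schedule completes the proof. ∎

### Proof of Theorem 1

**Length.** Vertex $v$ is visited at most $Tf(r_v)+1$ times. By the test in step 1, the number of relaxations is at most
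$$
\sum_e\bigl(Tf(r_{o(e)})+1\bigr)\le 2\kappa mT(1+n^{-1/2})+m=\kappa^2mn+O\!\left(m\sqrt{n\log n}\right).
$$

**One Path.** For now, omit the redrawing, so that the ranks are independent. Ties between ranks or between visit times have probability zero. Fix a simple path $v_0,\dots,v_k$ with $k\ge1$, and condition on the ranks.

Split the edges of the path into maximal consecutive blocks with a common owner. A block is either a single edge or the two edges entering and leaving its owner. In both cases, one visit to the owner relaxes the block in path order. Since the path is simple, the owners $z_1,\dots,z_q$ of the successive blocks are distinct.

Put $t_0=0$, and let $t_j$ be the first visit time of $z_j$ after $t_{j-1}$. The schedule contains the path if $t_q\le T$. The time $t_{j-1}$ depends only on the phases of $z_1,\dots,z_{j-1}$, and almost surely
$$
f(r_{z_j})\,(t_j-t_{j-1})=\bigl(U_{z_j}-f(r_{z_j})\,t_{j-1}\bigr)\bmod 1 .
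$$
Given the earlier phases, the right side is uniform on $[0,1]$. Removing the conditioning on the ranks, we see that $t_q$ has the same law as
$$
H=\sum_{i=0}^k \mathbf 1[v_i\text{ owns an edge of the path}]\,\frac{V_i}{f(r_{v_i})},
$$
where the $V_i$ are uniform on $[0,1]$ and independent of each other and of the ranks.

Given $r_{v_i}=r$, the indicator has mean $1-r^2$ at an interior vertex and mean $1-r\le1-r^2$ at an endpoint. Hence
$$
\mathbb EH\le n\int_0^1\frac{1-r^2}{2\sqrt{1+r}}\,dr=\frac{\kappa n}{2}.
$$
Every term of $H$ lies in $[0,1]$, and changing one pair $(r_{v_i},V_i)$ affects at most three terms. By (C1),
$$
\Pr(H>T)\le\exp\!\left(-\frac{2\cdot18\,n\ln n}{9n}\right)=n^{-4}.
$$

**All Paths.** Given the weights, fix one simple shortest path to each reachable vertex. Without redrawing, the schedule misses one of these paths with probability at most $n^{-3}$.

Redrawing is the same as conditioning on the test in step 1. The sum in that test has mean $2\kappa m$, so by Markov's inequality the test passes with probability at least $1/(1+\sqrt n)$. The failure probability of Algorithm 2 is therefore at most $(1+\sqrt n)\,n^{-3}\le n^{-2}$. ∎

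## Appendix B: Proofs for Section 4

### Proof of Lemma 1

**Flows.** For $(u,v)\in[n]^2$, let $F_t(u,v)$ be $n^2$ times the expected number of crossings of $(u,v)$ in the first $t$ steps. Define
$$
P_t=\frac1{n^2}\sum_{u,v}F_t(u,v),\qquad A_t(v)=1+\frac1n\sum_uF_t(u,v).
$$
Our goal is to bound $P_N$.

The pair $(v,w)$ is pending at the start with probability $1/n^2$, and it becomes pending with probability $1/n$ after each crossing into $v$. The expected number of times that it has become pending by step $t$ is thus $A_t(v)/n^2$. It stops being pending only when it is crossed, so
$$
\Pr\bigl((v,w)\text{ is pending after step }t\bigr)=\frac{A_t(v)-F_t(v,w)}{n^2}. \tag{1}
$$
In particular, $F_t(u,v)\le A_t(u)$ for all $u,v$. Since $\frac1n\sum_uA_t(u)=1+P_t$, it follows that
$$
F_t(v,w)\le A_t(v)\le 1+\frac1n\sum_uA_t(u)=P_t+2. \tag{2}
$$

**Lags.** The *lag* of a pair $e$ is $\lambda_t(e)=P_t+2-F_t(e)$. The lags are nonnegative by (2), and they always sum to $2n^2$. For a step with $e_t=(v,w)$, set
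$$
g_t=A_{t-1}(v)-F_{t-1}(v,w),\qquad b_t=\lambda_{t-1}(v,w).
$$
By (1), this step raises $F(v,w)$ by $g_t$, to the value $A_{t-1}(v)$, and changes no other entry of $F$. Thus
$$
\Gamma:=\sum_{t=1}^Ng_t=n^2P_N .
$$
Also $b_t-g_t=P_{t-1}+2-A_{t-1}(v)$. Together with (2) and the definition of $A$, this gives
$$
0\le g_t\le b_t,\qquad \frac1n\sum_u\lambda_{t-1}(u,v)=1+b_t-g_t. \tag{3}
$$
A step with $g_t=0$ leaves $F$ unchanged. All sums over $t$ below omit such steps.

**Claim 1.** $\displaystyle\sum_t g_t(2b_t-g_t)\le4\Gamma$.

*Proof.* Let $Q_t=\sum_e\lambda_t(e)^2$. We have $\lambda_t(e)=\lambda_{t-1}(e)+g_t/n^2-g_t\mathbf 1[e=e_t]$. Expanding the square and using $\sum_e\lambda_{t-1}(e)=2n^2$ gives
$$
Q_t-Q_{t-1}=4g_t-2g_tb_t+g_t^2(1-n^{-2})\le4g_t-g_t(2b_t-g_t).
$$
Initially every lag is $2$, so $Q_0=4n^2$. The final lags have mean $2$, so $Q_N\ge4n^2$. Summing over $t$ proves the claim. ∎

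**Claim 2.** With $x^+=\max\{x,0\}$, we have $\displaystyle\sum_t \frac{g_t\,(g_t-1)^+}{b_t}\le\frac23\Gamma$.

*Proof.* Let
$$
M_t=\sum_{(x,y,z)\in[n]^3}\max\{F_t(x,y),\,F_t(y,z),\,F_t(z,x)\}.
$$
Then $M_0=0$ and $M_N\ge n\sum_{x,y}F_N(x,y)=n\Gamma$.

Consider a step with $e_t=(v,w)$, and write $g=g_t$ and $b=b_t$. A term of $M$ can change only if its triple is a cyclic rotation of $(u,v,w)$ for some $u\in[n]$. There are at most three such terms for each $u$, and each of them increases by at most
$$
I_u=\bigl(A_{t-1}(v)-\max\{F_{t-1}(u,v),F_{t-1}(v,w)\}\bigr)^+
=\bigl(\min\{\lambda_{t-1}(u,v),\,b\}-(b-g)\bigr)^+ .
$$
For $0\le y\le b$ we have $(y-(b-g))^+\le gy/b$, because $0<g\le b$. Therefore $I_u\le g$ and $I_u\le (g/b)\,\lambda_{t-1}(u,v)$. Averaging over $u$ and applying (3) gives
$$
\frac1n\sum_uI_u\le g\min\left\{1,\frac{1+b-g}{b}\right\}=g-\frac{g\,(g-1)^+}{b}.
$$
Summing over the steps, we obtain
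$$
n\Gamma\le M_N\le3n\left(\Gamma-\sum_t\frac{g_t\,(g_t-1)^+}{b_t}\right),
$$
which rearranges to the claim. ∎

**Claim 3.** For all real numbers $0<g\le b$,
$$
\frac{98}{g}+\frac{45\,(g-1)^+}{b}+4(2b-g)\ge74 .
$$

*Proof.* All three terms are nonnegative. If $g\le1$, the first is at least $98$. If $g\ge19$, the third is at least $4g\ge76$.

Otherwise, write $g=1+\frac52y^2$ with $0<y<3$. The inequality of arithmetic and geometric means gives $45(g-1)/b+8b\ge60y$. It remains to check that $98/g+60y-4g-74\ge0$. Multiplying by $g$ and expanding gives
$$
98+g(60y-4g-74)=5(y-1)^2(4+20y-5y^2),
$$
which is nonnegative for $0<y<3$. ∎

**Combining the Claims.** Apply Claim 3 to $(g_t,b_t)$, multiply by $g_t$, and sum over the at most $N$ steps with $g_t>0$. Claims 1 and 2 give
$$
74\,\Gamma\le98N+45\cdot\tfrac23\,\Gamma+4\cdot4\,\Gamma=98N+46\,\Gamma .
$$
Hence $\Gamma\le7N/2$, and $P_N\le7N/(2n^2)$. ∎

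### Proof of Lemma 2

Throughout, $n$ is large in terms of $\delta$, and $c$ denotes positive constants that depend only on $\delta$. Put $K=\lceil2/\delta\rceil$ and $L=\lfloor n^{1/8}\rfloor$. Cut the schedule into $W$ consecutive *windows* of at most $Kn^2$ edges each, where
$$
W\le\frac{2(1-4\delta)\,n}{7K}+1\le n. \tag{4}
$$
For a tuple $x=(x_0,\dots,x_L)$, let $D_j(x)$ be the largest $k\in\{0,\dots,L\}$ such that window $j$ contains $(x_0,\dots,x_k)$.

**One Window.** Suppose first that the entries of $x$ are independent and uniform on $[n]$. Lemma 1 gives $\mathbb ED_j(x)\le7K/2$. By Markov's inequality, window $j$ contains a walk of $7K+1$ independent uniform vertices with probability at most $1/2$.

The tuple $x$ includes $\lfloor(L+1)/(7K+1)\rfloor$ such walks on disjoint sets of indices. These walks are independent, and if $D_j(x)=L$, then the window contains all of them. Hence $\Pr(D_j(x)=L)\le e^{-cL}$.

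The entries of $x$ are distinct with probability at least $1-(L+1)^2/n=1-o(1)$. Conditioning on this event shows that a uniform tuple of distinct vertices satisfies
$$
\mathbb ED_j(x)\le\tfrac72K+1,\qquad\Pr(D_j(x)=L)\le e^{-cL}. \tag{5}
$$

**Unused Vertices.** For $R\subseteq[n]$ with $|R|>L$, let $p_j(R)$ be the mean of $D_j$ over tuples of distinct elements of $R$. For $1\le i\le(1-\delta)n$, put
$$
R_i=\{Y_{i+2},\dots,Y_n\},\qquad D_{j,i}=D_j(Y_{i+2},\dots,Y_{i+2+L}).
$$
The set $R_i$ is uniform among the sets of size $\rho=n-i-1\ge\delta n-1$. By (5), $\mathbb Ep_j(R_i)\le\frac72K+1$.

A random tuple from $R_i$ uses a given element with probability $(L+1)/\rho$. Replacing one element of $R_i$ therefore changes $p_j(R_i)$ by at most $L(L+1)/\rho$. By (C3),
$$
\Pr\bigl(p_j(R_i)>\tfrac72K+2\bigr)\le\exp\!\left(-\frac{\rho}{2L^2(L+1)^2}\right)\le e^{-c\sqrt n}.
$$

Let $\mathcal E$ be the event that $p_j(R_i)\le\frac72K+2$ and $D_{j,i}<L$ for all $j\le W$ and all $i\le(1-\delta)n$. A union bound over at most $n^2$ pairs gives $\Pr(\mathcal E)\ge1-e^{-cL}$.

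**Progress Along the Path.** Let $Z_j$ be the largest $i$ such that the first $j$ windows together contain $(Y_1,\dots,Y_i)$, so that $Z_0=1$. Let $\mathcal F_j$ be generated by $Z_0,\dots,Z_j$ and the vertices $Y_1,\dots,Y_{\min\{Z_j+1,n\}}$.

Suppose that $Z_{j-1}=i\le(1-\delta)n$. This event, and on it the earlier values of $Z$, are determined by $Y_1,\dots,Y_{i+1}$. Given $\mathcal F_{j-1}$, the remaining vertices are thus a uniform ordering of $R_i$, and $D_{j,i}$ has conditional mean $p_j(R_i)$. By the maximality of $Z_{j-1}$, window $j$ alone contains $(Y_i,\dots,Y_{Z_j})$. Discarding the first two edges gives
$$
\min\{Z_j-Z_{j-1},\,L+2\}\le2+D_{j,i}. \tag{6}
$$

Let $\xi_j$ be the left side of (6) if $Z_{j-1}\le(1-\delta)n$ and $p_j(R_{Z_{j-1}})\le\frac72K+2$, and let $\xi_j=0$ otherwise. These two conditions are $\mathcal F_{j-1}$-measurable, and $\xi_j$ is $\mathcal F_j$-measurable. We have
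$$
0\le\xi_j\le L+2,\qquad\mathbb E[\xi_j\mid\mathcal F_{j-1}]\le\tfrac72K+4 .
$$
Apply (C2) to the differences $\xi_j-\mathbb E[\xi_j\mid\mathcal F_{j-1}]$, and use (4). Except with probability $\exp(-\delta^2n/(2(L+2)^2))$,
$$
\sum_{j=1}^W\xi_j\le W\left(\tfrac72K+4\right)+\delta n
\le(1-3\delta)n+\frac{8n}{7K}+\tfrac72K+4\le(1-2\delta)n. \tag{7}
$$

Suppose that both $\mathcal E$ and (7) hold. We show by induction that $Z_j=1+\xi_1+\dots+\xi_j$. If this holds for $j-1$, then (7) gives $i:=Z_{j-1}\le(1-\delta)n$. On $\mathcal E$, the variable $\xi_j$ then equals the left side of (6), and $D_{j,i}<L$. The minimum in (6) is therefore less than $L+2$, so $\xi_j=Z_j-Z_{j-1}$.

It follows that $Z_W\le1+(1-2\delta)n<n$, so the schedule does not contain $(Y_1,\dots,Y_n)$. The excluded events have total probability $\exp(-\Omega(n^{1/8}))$. ∎

### Proof of Theorem 2

We may assume that $\varepsilon<2/7$. Take $\delta=\varepsilon/2$. For large $n$,
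$$
\left(\tfrac27-\varepsilon\right)n^3\le\tfrac27(1-4\delta)(n-1)^3 .
$$
Fix a schedule with at most $(2/7-\varepsilon)n^3$ relaxations, and delete the edges that touch $s$. If the original schedule contains the random Hamiltonian path $(s,Y_1,\dots,Y_{n-1})$, then the reduced schedule contains $(Y_1,\dots,Y_{n-1})$. By Lemma 2 on $n-1$ vertices, this has probability $\exp(-\Omega(n^{1/8}))$, uniformly over the schedule. Averaging over a randomized schedule yields a path weighting on which its success probability satisfies the same bound. ∎
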